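# Multi-objective optimization can be exponentially harder than single-objective optimization with the same Bregman distance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Descent methods usually keep their convergence rates when they are extended from one objective to several. In particular, the Bregman proximal gradient method keeps its $O(1/k)$ rate for convex objectives that are smooth relative to a common reference function. We show that the *best possible* rate for a given reference function need not be kept. We count oracle queries, each returning all values and gradients. The task is to find an approximately weakly Pareto optimal point that is approximately no worse than the starting point.

For every $k$ and every prescribed tolerance, we construct a smooth strongly convex reference function and a polytope on which one objective, plus any known convex term, can be minimized at a linear rate down to that tolerance. With exponentially many objectives, no randomized method using $k$ queries improves the $O(1/k)$ bound by more than a constant factor. When the only nonsmooth term is a simplex constraint, there is a reference function for which one objective takes two queries, while $O(k^4)$ objectives force an error $\Omega(1/k)$. For a sufficiently narrow Huber reference function and methods with bounded queries, acceleration is possible for one objective and impossible for many. In all lower bounds, the dimension and the number of objectives grow with $k$.

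**Keywords:** multi-objective optimization, Bregman distance, relative smoothness, oracle complexity, acceleration.

## 1 Introduction

We study the multi-objective problem

$$\min_{x\in\mathbf R^n}\ F(x)=(F_1(x),\dots,F_m(x))^\top,\qquad F_i=f_i+g_i. \tag{1}$$

Each $f_i$ is convex, is smooth relative to a common reference function $\omega$, and is accessed through a first-order oracle. Each $g_i$ is a known proper closed convex function.

Much of the literature on (1) extends a single-objective method and recovers its guarantee. This has been done for steepest descent [2], the proximal gradient method [3] and its accelerated version [4]. Chen, Fukuda and Yamashita [1] did it for the Bregman proximal gradient method of [5, 6]; see also [7]. In the convex case they obtained the rate $O(LR/k)$, where $L$ is the relative smoothness constant and $R$ is a Bregman radius. Lower bounds have likewise been obtained by embedding single-objective instances [8]. These results suggest that, once the geometry is fixed, additional objectives require essentially no additional oracle queries.

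In Bregman geometry the best rate depends on $\omega$. For one objective, $O(1/k)$ cannot be improved for all reference functions at once [9], and it is optimal for the entropy up to a logarithm of the dimension [10]. Other reference functions allow acceleration [11]. We therefore ask: *if $\omega$ admits a fast method for one objective, must it admit a comparably fast method for many?*

The answer is no. In the following results $L=1$, the radius $R$ is bounded by an absolute constant, and the lower bounds hold for randomized methods that know $\omega$ completely.

| Result | Reference function | One objective | Many objectives, $k$ queries |
|---|---|---|---|
| Theorem 4.1 | Huber, of width of order $k^{-5}$ | error $O(1/k^2)$ on the simplex | error $\Omega(1/k)$ for bounded queries, $m=O(k^4)$ |
| Theorem 4.2 | smooth, strongly convex | error $\delta$ on the simplex in two queries | error $\Omega(1/k)$, $m=O(k^4)$ |
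| Theorem 4.3 | smooth, strongly convex | linear rate down to $\delta$, for every convex $g$ on a given polytope | error $\Omega(1/k)$, $m=e^{O(k\log k)}$; error $\Omega(1/k^2)$, $m=O(k^4)$ |

In the last two rows, $\omega$ depends on $k$ and on an arbitrary $\delta>0$, and queries are allowed anywhere in $\mathbf R^n$. Thus the method of [1] can be optimal for many objectives in a geometry where one composite objective is exponentially easier. We know of no earlier separation of this kind for a common reference function and an oracle that returns the whole Jacobian. We also show that, with many objectives and bounded queries, the method of [1] is optimal for the entropy in high dimension, including the factor $\log n$.

A large $m$ is to be expected. A cutting-plane method on the weights reduces (1) to a number of weighted-sum problems proportional to $m$, up to logarithms; see, e.g., [12, 13].

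Our lower bounds hide a path in a layered graph. This uses the idea of pointer chasing [14] and a coupling argument familiar from parallel optimization [15]. The upper bounds use a rigidity of relatively smooth functions, analogous to that of Minkowski summands of polytopes [16]. The auxiliary variables in Theorem 4.3 are inspired by the cheat sheets of query complexity [17].

Section 2 describes the oracle model and gives two tools. Section 3 constructs the hard multi-objective problems. Section 4 proves the three separations, and Section 5 concludes.

## 2 Preliminaries

Write $[K]=\{1,\dots,K\}$ and $t_+=\max\{t,0\}$. The indicator vector of a set $S$ is $\mathbf 1_S$, the $j$th unit vector is $\mathbf 1_j$, and $\delta_C$ is the indicator function of $C$. The symbol $\|\cdot\|$ denotes the Euclidean norm. In any dimension, let

$$\Delta=\Big\{x\ge0:\ \sum_jx_j\le1\Big\},\qquad D_r=\{x:\|x\|_1<r\}.$$

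**Definition 2.1.** Let $\omega$ be convex and differentiable on the interior of its domain, and set $B_\omega(x,y)=\omega(x)-\omega(y)-\langle\nabla\omega(y),x-y\rangle$. The class $\mathcal F(\omega)$ consists of the functions $f$ on $\operatorname{dom}\omega$, differentiable on its interior, such that $f$ and $\omega-f$ are convex.

These are the convex functions that are $1$-smooth relative to $\omega$ [5, 6]. Other values of $L$ follow by scaling. The class contains all affine functions and is invariant under adding them.

We fix a compact convex set $C\subseteq\operatorname{dom}\omega$ and a starting point $x^0\in C\cap\operatorname{int}\operatorname{dom}\omega$, and put

$$R=\max_{y\in C}B_\omega(y,x^0).$$

Unless stated otherwise, $g_i=\delta_C$ for all $i$. As in [1], we use the merit function

$$u_0(x)=\sup_y\min_i\{F_i(x)-F_i(y)\}.$$

**Definition 2.2.** A point $x\in C$ is an *$\varepsilon$-solution* if $u_0(x)\le\varepsilon$ and $F_i(x)\le F_i(x^0)+\varepsilon$ for all $i$.

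Every descent method satisfies the second condition. Without it, one could minimize $F_1$ and ignore the other objectives. For $m=1$, an $\varepsilon$-solution is an $\varepsilon$-minimizer.

A *method* knows $\omega$, $C$, $x^0$ and the $g_i$. A query at $x$ returns $f_i(x)$ and $\nabla f_i(x)$ for every $i$. Queries may be adaptive and random, other computations are free, and the output lies in $C$. A method is *bounded* if all its queries lie in $D_6$. When $C\subseteq\Delta$, this includes every method that queries only feasible points.

We call accuracy $\varepsilon$ *unattainable in $k$ queries* if every method making $k$ queries fails to return an $\varepsilon$-solution with probability at least $1/2$ on some instance with $f_1,\dots,f_m\in\mathcal F(\omega)$.

Our benchmark is the method of [1]:

$$x^{j+1}\in\operatorname*{argmin}_{x\in C}\Big\{\max_i\langle\nabla f_i(x^j),x-x^j\rangle+B_\omega(x,x^j)\Big\}.$$

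No objective increases along its iterates. The multipliers $\lambda^j$ of the subproblem are convex weights satisfying

$$\sum_i\lambda_i^j\big(f_i(x^{j+1})-f_i(y)\big)\le B_\omega(y,x^j)-B_\omega(y,x^{j+1})\qquad(y\in C).$$

Summation shows that $x^k$ is an $(R/k)$-solution; see [1, Lemma 4.3 and Theorem 4.3]. This argument does not need strict convexity of $\omega$.

The first lemma says that if $\omega$ is almost flat in one coordinate, then the corresponding partial derivative of $f$ is almost constant in *every* direction.

**Lemma 2.1.** *Let $\omega$ be convex and differentiable on $\mathbf R^n$, and let $f\in\mathcal F(\omega)$. If $\partial_j^2\omega$ equals a constant $\sigma\ge0$ near the segment $[x,y]$, then*

$$|\partial_jf(x)-\partial_jf(y)|^2\le\sigma\,\langle\nabla\omega(x)-\nabla\omega(y),x-y\rangle.$$

*Proof.* Suppose first that $f$ and $\omega$ are $C^2$. Let $M$ be the average of $\nabla^2f$ over the segment, so that $\nabla f(x)-\nabla f(y)=M(x-y)$. Since $M\succeq0$,

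$$|\mathbf 1_j^\top M(x-y)|^2\le M_{jj}\,(x-y)^\top M(x-y).$$

The claim follows from $\nabla^2f\preceq\nabla^2\omega$. In general, convolve both functions with the same mollifier and let its radius tend to zero. The hypotheses are preserved for small radii, and the gradients converge because differentiable convex functions are $C^1$. □

For $\tau\in(0,1/4]$, fix a convex $C^\infty$ function $\theta=\theta_\tau$ with $\theta(t)=0$ for $t\le0$ and $\theta'(t)=1$ for $t\ge\tau$. Then $t_+-\tau\le\theta(t)\le t_+$. The next lemma will remove the restriction to bounded methods.

**Lemma 2.2.** *Let $W,H_1,\dots,H_p$ be $C^\infty$ on $\mathbf R^n$, with every $H_j$ and $W-H_j$ convex on $D_6$. There are a $\tau$-strongly convex $C^\infty$ function $\omega$ on $\mathbf R^n$ and functions $\hat H_j\in\mathcal F(\omega)$ such that:*

*(a) $\omega=W+\frac\tau2\|\cdot\|^2$ and $\hat H_j=H_j$ on $D_3$;*

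*(b) any query to $\hat H_j$ can be answered, without knowing $j$, from at most one query to $H_j$ in $D_6$.*

*Proof.* The function $\rho(x)=\sum_l(x_l^2+n^{-2})^{1/2}$ has a positive definite Hessian, and $\|x\|_1\le\rho(x)\le\|x\|_1+1$. Let $\zeta$ be a smooth function of $\rho$ that equals $1$ for $\rho\le5$ and $0$ for $\rho\ge6$. Put $\Theta=M\theta(\rho-4)$ with $M>0$.

The function $\Theta$ is convex, and $\nabla^2\Theta\succeq M\nabla^2\rho$ on the compact set $\{5\le\rho\le6\}$. For large $M$, all the functions $\zeta H_j+\Theta$ and $\zeta(W-H_j)+\Theta$ therefore have positive semidefinite Hessians everywhere. Take

$$\hat H_j=\zeta H_j+\Theta,\qquad \omega=\zeta W+2\Theta+\tfrac\tau2\|\cdot\|^2.$$

On $D_3$ we have $\zeta=1$ and $\Theta=0$. Outside $D_6$, both $\zeta$ and $\nabla\zeta$ vanish. □

## 3 The hard multi-objective problems

Given $k\ge1$, we write $T=k+2$ from now on. Choose an integer $K$ and numbers $\beta,b$ with

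$$\frac{12T}{K^2}\le\beta\le b\le\frac1{64T^2K}. \tag{2}$$

A *toll of slope $\gamma>0$* is a convex $C^1$ function $\psi:\mathbf R\to\mathbf R$ that vanishes on $(-\infty,\beta]$ and satisfies $\psi(t)\ge\gamma(t-b)$ for all $t$.

### 3.1 A hidden path

Consider a layered graph with the $N=TK^2$ edges $(s,v,w)\in[T]\times[K]\times[K]$. The edge $(s,v,w)$ goes from node $v$ of layer $s-1$ to node $w$ of layer $s$. For $x\in\mathbf R^N$, define the injected flow and the imbalances by

$$I(x)=\sum_wx_{1,1,w},\qquad d_{s,v}(x)=\sum_wx_{s,w,v}-\sum_wx_{s+1,v,w}\quad(s\in[T-1],\ v\in[K]).$$

The hidden path has nodes $v_0=1,v_1,\dots,v_T$ and edges $e_s=(s,v_{s-1},v_s)$. Let $\bar x$ equal $1/T$ on these edges and zero elsewhere, and let $x^0$ equal $1/N$ on every edge. Both points have zero imbalances, and

$$I(\bar x)=\frac1T,\qquad I(x^0)=\frac1{TK},\qquad x^0_e<\beta\ \text{ for all } e.$$

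**Lemma 3.1.** *Consider problems indexed by the path. Suppose that the oracle's answer at $x$ depends on the path only through the set of path edges $e$ with $x_e>\beta$. For every bounded method making $k$ queries and returning $\hat x\in\Delta$, there is a path for which $\hat x_{e_T}\le\beta$ with probability at least $1/2$. The same holds if the problems have further variables besides $x$.*

*Proof.* Draw $v_1,\dots,v_T$ independently and uniformly, and count the output as one more query. The method then plays $T-1$ rounds of the following game. In round $t$ it names a set $S_t$ of at most $6/\beta$ edges, and it learns which of them are path edges. Extend its strategy arbitrarily to inconsistent answers.

Consider an auxiliary run in which the answer in round $t$ is $S_t\cap\{e_1,\dots,e_t\}$. In this run, $S_t$ depends only on the random seed and $v_1,\dots,v_{t-1}$. For $s>t$, the pair $(v_{s-1},v_s)$ is uniform on $[K]^2$ and independent of these variables. Hence $S_t$ contains some $e_s$ with $s>t$ with probability at most $6/(\beta K^2)$.

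By (2), with probability at least $1/2$ this happens in no round. The two runs then coincide, and $e_T$ is never named. Averaging gives a fixed path with the stated property. □

For a toll $\psi$, the amount paid on the edges that leave the path is

$$P(x)=\sum_{s=1}^T\sum_{w\ne v_s}\psi(x_{s,v_{s-1},w}).$$

**Lemma 3.2.** *Let $x\in\Delta$ satisfy $x_{e_T}\le\beta$. Put $\xi=I(x)-I(x^0)$ and $d=\max_{s,v}|d_{s,v}(x)|$. If*

$$P(x)/\gamma\le\xi/2+\eta\qquad\text{and}\qquad 2Td\le\xi/2+\eta$$

*for some $\eta\ge0$, then*

$$\tfrac12I(x)+2Td\le7\eta+\frac1{4T}.$$

*Proof.* Let $Z_s=\sum_{w\ne v_s}x_{s,v_{s-1},w}$. Then $I(x)=Z_1+x_{e_1}$, and $x_{e_s}\le d+Z_{s+1}+x_{e_{s+1}}$ for $s<T$. Since $t\le b+\psi(t)/\gamma$,

$$\xi\le I(x)\le P(x)/\gamma+TKb+Td+\beta\le\tfrac34\xi+\tfrac32\eta+2TKb.$$

Thus $\xi\le6\eta+1/(8T)$ by (2). Finally,

$$\tfrac12I(x)+2Td\le\xi+\eta+\frac1{2TK},$$

and (2) implies $K\ge4$. □

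### 3.2 Separable reference functions

Consider the following $m=1+2(T-1)K$ objectives, all but one of which are linear:

$$\sum_{e\notin\{e_1,\dots,e_T\}}\psi(x_e)-\frac\gamma2I(x),\qquad\quad \gamma\Big(\pm2T\,d_{s,v}(x)-\frac12I(x)\Big). \tag{3}$$

**Proposition 3.1.** *Let $\psi$ be a toll of slope $\gamma$, and let $C$ be $\Delta$ or its face $\{\sum_ex_e=1\}$. For every bounded method making $k$ queries, there is a path for which the output is not a $\gamma/(40T)$-solution of (3) with probability at least $1/2$.*

*Proof.* Lemma 3.1 applies because $\psi$ and $\psi'$ vanish up to $\beta$. Let $\eta=1/(40T)$, and suppose that $x$ is a $\gamma\eta$-solution with $x_{e_T}\le\beta$.

Comparison with $x^0$ gives the hypotheses of Lemma 3.2. Hence every objective is at least $-\gamma(7\eta+1/(4T))$ at $x$. Every objective equals $-\gamma/(2T)$ at $\bar x$, so

$$u_0(x)\ge\gamma\Big(\frac1{4T}-7\eta\Big)=3\gamma\eta.$$

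This is a contradiction. □

If $\omega(x)=\sum_e\varphi(x_e)$ and $\varphi'(b)>\varphi'(\beta)$, we may take

$$\psi(t)=B_\varphi(\max\{t,\beta\},\beta),\qquad\gamma=\varphi'(b)-\varphi'(\beta). \tag{4}$$

Both $\psi$ and $\varphi-\psi$ are convex, so the objectives (3) belong to $\mathcal F(\omega)$.

**Corollary 3.1.** *Let $K\ge(768T^3)^2$, $n=TK^2$ and $m=1+2(T-1)K$. Let $\omega(x)=\sum_jx_j\log x_j$, let $C$ be the probability simplex, and let $x^0$ be its center, so that $R=\log n$. For bounded methods, accuracy $R/(240T)$ is unattainable in $k$ queries.*

*Proof.* Take the smallest $\beta$ and the largest $b$ allowed by (2). Then (4) gives

$$\gamma=\log\frac K{768T^3}\ge\tfrac12\log K\ge\tfrac16\log n.$$

Apply Proposition 3.1. □

Corollary 3.1 supplies, for many objectives, the logarithm missing from the lower bound in [10]. It does not settle the single-objective question raised there.

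## 4 Complexity analysis

We now give reference functions for which the hidden path remains hard although every single objective is easy.

### 4.1 The Huber case

The Huber function of width $b>0$ is $\varphi_b(t)=t^2/(2b)$ for $|t|\le b$, and $\varphi_b(t)=|t|-b/2$ otherwise. It is an admissible reference function in the sense of [6], although it is not strictly convex.

We use the following property of Nesterov's method [18, Section 3]. Let $h$ be convex with an $M$-Lipschitz gradient on a compact convex set $U\ni0$. After $k$ queries in $U$, the method provides a point $y\in U$ and a convex combination $\ell$ of the linearizations of $h$ at the queried points such that

$$h(y)\le\min_{w\in U}\Big\{\ell(w)+\frac{\rho M}2\|w\|^2\Big\},\qquad\rho=\frac4{k(k+1)}. \tag{5}$$

**Theorem 4.1.** *Let $\omega(x)=\sum_j\varphi_b(x_j)$ on $\mathbf R^n$, and let $C=\Delta$.*

*(a) For all $n$, $b$ and $k$, a deterministic method minimizes every $f\in\mathcal F(\omega)$ over $\Delta$ with error at most $6/k^2$, using $2k+3$ queries in $\Delta$.*

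*(b) If $b\le2^{-18}T^{-5}$, there are $n$, $m$ and $x^0$ with $R\le1$ such that, for bounded methods, accuracy $1/(80T)$ is unattainable in $k$ queries. For $b=2^{-18}T^{-5}$, we can take $m=O(k^4)$ and $n=O(k^7)$.*

*Proof.* (a) By Lemma 2.1 with $\sigma=0$ and continuity, $\partial_jf$ equals a constant $c_j$ on $\{x_j\ge b\}$. Convexity in $x_j$ then gives $\partial_jf\le c_j$ everywhere. Set $c_0=0$, $\mathbf 1_0=0$ and $c^*=\min_{0\le j\le n}c_j$. Define

$$U=\Delta\cap[0,b]^n,\qquad r(w)=1-\sum_jw_j,\qquad V(c)=\min_{w\in U}\{f(w)+c\,r(w)\}.$$

The function $V$ is nondecreasing and $1$-Lipschitz, and $\|w\|^2\le b$ on $U$.

For $x\in\Delta$, let $w_j=\min\{x_j,b\}$. Since $c^*\le0$,

$$f(x)=f(w)+\sum_jc_j(x_j-w_j)\ge f(w)+c^*r(w).$$

Hence $\min_\Delta f\ge V(c^*)$. Conversely, for $w\in U$ and $0\le j\le n$,

$$f(w+r(w)\mathbf 1_j)\le f(w)+c_jr(w). \tag{6}$$

The gradient of $f$ is $(1/b)$-Lipschitz. Apply (5) to $f$ on $U$, obtaining $y$ and $\ell$, and let $z$ attain the minimum in (5). By Lagrange duality, there is $p\le0$ with $p\,r(z)=0$ such that $z$ minimizes

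$$\ell(w)+\frac\rho{2b}\|w\|^2+p\,r(w)$$

over $[0,b]^n$. This has two consequences. First, $f(y)\le V(p)+\rho/2$. Second, since $\partial_j\ell\le c_j$, we have $z_j=b$ whenever $j\ge1$ and $c_j\le p-\rho$.

Query $z$. This reveals $c_j$ for all $j$ with $z_j=b$. Let $j^*$ minimize $c_j$ among these indices and $0$. Apply (5) to $f+c_{j^*}r$, obtaining $y'$, and put $x'=y'+r(y')\mathbf 1_{j^*}$. With two more queries, return the better of $y$ and $x'$.

If $c^*\le p-\rho$, then $c_{j^*}=c^*$, and (6) gives $f(x')\le V(c^*)+\rho/2$. Otherwise, $f(y)\le V(c^*)+3\rho/2$. In both cases the error is at most $6/k^2$.

(b) Take $K=\lfloor1/(64T^2b)\rfloor\ge4096T^3$, $n=N$ and $\beta=b/2$. Then $\beta\ge1/(256T^2K)\ge12T/K^2$, so (2) holds. Formula (4) gives $\gamma=1/2$, and Proposition 3.1 applies. The convex function $B_\omega(\cdot,x^0)$ is at most $1$ at every vertex of $\Delta$, so $R\le1$. □

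### 4.2 The smoothed hinge case

In the rest of the paper, let

$$K=1536T^3,\qquad\beta=\frac{12T}{K^2}=\frac1{128T^2K},\qquad b=2\beta,\qquad0<\tau<\beta,$$

and put

$$\psi(t)=\theta(t-\beta),\qquad\Psi(x)=\sum_e\psi(x_e).$$

Then (2) holds, $\psi$ is a toll of slope $1$, and $0\le\Psi\le1$ on $\Delta$.

The symbol $o(1)$ denotes a quantity that tends to zero as $\tau\to0$ with $k$ fixed, uniformly in $f\in\mathcal F(\omega)$ and in the points considered. The gradients of our reference functions are bounded on $D_3$ uniformly in $\tau$. By Lemma 2.1, $\partial_jf$ therefore changes by $o(1)$ along any segment in $D_3$ near which $\partial_j^2\omega=\tau$.

**Lemma 4.1.** *Let $\omega$ be convex and differentiable on $\mathbf R^N$, with $\omega=A\Psi+\frac\tau2\|\cdot\|^2+\mathrm{const}$ on $D_3$ for a fixed $A>0$. For $f\in\mathcal F(\omega)$, put $p_e=\partial_ef(0)$ and $a_e=\partial_ef(2\beta\mathbf 1_e)-p_e$. Then $a_e\ge0$ and*

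$$f(x)=f(0)+\sum_ep_ex_e+\sum_ea_e(x_e-\beta)_++o(1)\qquad(x\in\Delta). \tag{7}$$

*Moreover, if $|S|\le1/\beta$ and $e\in S$, then $\partial_ef(2\beta\mathbf 1_S)=p_e+a_e+o(1)$.*

*Proof.* Convexity of $f$ and $\omega-f$ gives $0\le a_e\le A+o(1)$. By Lemma 2.1, $\partial_ef=p_e+o(1)$ on $D_3\cap\{x_e<\beta\}$, and $\partial_ef=p_e+a_e+o(1)$ on $D_3\cap\{x_e>\beta+\tau\}$. This proves the last claim.

At points of $\Delta$ with $\beta\le x_e\le\beta+\tau$, monotonicity places $\partial_ef$ between these two values. Integrating from $0$ to $x$, one coordinate at a time, gives (7). □

We call the query at $2\beta\mathbf 1_S$ a *probe* of $S$. Once the $p_e$ are known, it reveals all $a_e$ with $e\in S$ up to $o(1)$.

**Theorem 4.2.** *For every $k\ge1$ and $\delta>0$, there is a strongly convex $C^\infty$ function $\omega$ on $\mathbf R^n$, with $n=O(k^7)$, such that $R\le2$ for $C=\Delta$ and the uniform starting point, and:*

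*(a) a deterministic method minimizes every $f\in\mathcal F(\omega)$ over $\Delta$ with error at most $\delta$, using two queries;*

*(b) with $m=O(k^4)$ objectives, accuracy $1/(40T)$ is unattainable in $k$ queries.*

*Proof.* Apply Lemma 2.2 with $W=\Psi$, taking as the $H_j$ the sums of tolls in (3) for all possible paths. On $\Delta$,

$$B_\omega(x,x^0)=\Psi(x)+\tfrac\tau2\|x-x^0\|^2\le2.$$

Replace the sum of tolls in (3) by its extension $\hat H_j$. By Lemma 2.2, any method for these problems can be simulated by a bounded method for (3). Proposition 3.1 gives (b).

For (a), query $0$, and then probe a set $S$ of $1/\beta$ edges with the smallest $p_e$. Let $\tilde f$ be the piecewise linear function in (7), with $a_e$ replaced by the positive part of its estimate for $e\in S$. Then $\tilde f=f+o(1)$ on $\Delta$.

Every $x\in\Delta$ satisfies

$$\sum_{e\in S}(\beta-x_e)_+\ge1-\sum_{e\in S}x_e\ge\sum_{e\notin S}x_e.$$

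So all mass outside $S$ can be moved into $S$ without raising a receiving coordinate above $\beta$. This does not increase $\tilde f$. Hence $\tilde f$ has a minimizer supported on $S$, which can be computed from the two answers. Its error for $f$ is $o(1)$, and we choose $\tau$ small enough. □

### 4.3 The composite case

The linear objectives in (3) act as constraints, which a single composite objective could place in its term $g$. Theorem 4.2 therefore leaves open whether many objectives are harder than one objective with an arbitrary $g$. Our main theorem shows that they are.

**Theorem 4.3.** *For every $k\ge1$ and $\delta>0$, there are a strongly convex $C^\infty$ function $\omega$ on $\mathbf R^n$, with $n=O(k^7)$, a polytope $C$ and a starting point in $C$ such that $R\le27$ and the following hold.*

*(a) For every $j\ge1$ and every proper closed convex $g$ with $\operatorname{dom}g\subseteq C$, a deterministic method using $j+3$ queries minimizes $f+g$, for every $f\in\mathcal F(\omega)$, with error at most*

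$$125\,(4/5)^j+\delta.$$

*(b) With $m=e^{O(T\log T)}$ objectives and $g_i=\delta_C$, accuracy $1/(40T)$ is unattainable in $k$ queries.*

*(c) With $m=O(k^4)$ objectives and $g_i=\delta_C$, accuracy $1/(40T^2)$ is unattainable in $k$ queries.*

*In all three parts, queries may be made anywhere in $\mathbf R^n$.*

For $\delta=1/(80T^2)$, one composite objective thus needs $O(\log T)$ queries at accuracies for which many objectives need more than $k$.

The construction forces all but a few of the coefficients $a_e$ in (7) to agree within a factor of five. One query outside $C$ locates the exceptions, and one probe measures them. With many objectives the exceptional sets differ, and there are too many to probe.

*Proof.* **Step 1: the reference function.** The variables are $(x,y,z)\in\mathbf R^N\times\mathbf R\times\mathbf R^N$. Let $C=\Delta\times\{0\}\times\{0\}$, with starting point $(x^0,0,0)$, and let $\bar y=1/16$. For each edge $e$ and $i\in\{0,1\}$, define

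$$\begin{aligned}
\chi(x,y)&=\theta\big(1+\Psi(x)-112y\big),\\
\alpha_{e,i}&=1+\beta\chi+i\,\psi(x_e)-4y-z_e/\beta,\qquad h_{e,i}=\theta(\alpha_{e,i}),\\
W&=25\chi+\sum_{e,i}(h_{e,i}-\beta\chi).
\end{aligned}$$

The functions $\chi$, $\alpha_{e,i}$ and $h_{e,i}$ are convex. For a set $J$ of at most $1/\beta$ pairs $(e,i)$, put $H_J=\sum_{(e,i)\in J}h_{e,i}$.

We claim that $W-H_J$ is convex on $D_6$. Since $\nabla^2h_{e,i}\succeq\beta\,\theta'(\alpha_{e,i})\nabla^2\chi$,

$$\nabla^2(W-H_J)\succeq\big(24-\beta\,\#\{(e,i):\alpha_{e,i}<\tau\}\big)\nabla^2\chi.$$

On $D_6$ we have $\Psi<6$, so $\nabla^2\chi=0$ when $y\ge\bar y$. When $y<\bar y$, the inequality $\alpha_{e,i}<\tau$ forces $z_e>\beta/2$. This holds for fewer than $12/\beta$ edges, hence fewer than $24/\beta$ pairs. The claim follows.

Apply Lemma 2.2 to $W$ and all the $H_J$ to obtain $\omega$ and $\hat H_J$. On the subspace $y=0$, $z=0$,

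$$h_{e,i}=\beta\Psi(x)+i\,\psi(x_e)+\mathrm{const},\qquad W=26\Psi(x)+\mathrm{const}. \tag{8}$$

In particular, $R\le27$.

**Step 2: the structure of one objective.** Let $f\in\mathcal F(\omega)$. By (8), Lemma 4.1 applies to $f(\cdot,0,0)$; let $a_e$ be its coefficients. Define

$$c=\frac{\partial_yf(0,\bar y,0)-\partial_yf(0,0,0)}{112},\qquad \mu_e=\beta\big(\partial_{z_e}f(0,1,0)-\partial_{z_e}f(0,0,0)\big)_+.$$

Convexity of $f$ and $\omega-f$ along the $y$-axis gives $0\le c\le25+o(1)$. We will show that

$$c-o(1)\le a_e\le c+\mu_e+o(1)\qquad\text{for every }e, \tag{9}$$

$$\beta\sum_{e\in S}\mu_e\le c+o(1)\qquad\text{whenever }|S|\le\frac1{4\beta}. \tag{10}$$

Let $x\in\Delta$ and $0\le y\le\bar y$. All segments used below lie in $D_3$.

First take $z=0$. Every $\alpha_{e,i}$ is then at least $3/4$, so locally $W$ equals $25\chi+\Psi$ plus an affine function. There are two cases.

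- If $112y<1+\Psi(x)-\tau$, lower $y$ to zero and then move straight to the origin.
- If $112y>1+\Psi(x)$, raise $y$ to $\bar y$ and then move straight to $(0,\bar y,0)$.

Near these segments $\partial_y^2\omega=\tau$. With $q=\partial_yf(0,\bar y,0)$, Lemma 2.1 shows that $\partial_yf(x,y,0)$ equals $q-112c+o(1)$ in the first case and $q+o(1)$ in the second. It is monotone in $y$ between them. Integration gives

$$f(x,y,0)=f(x,\bar y,0)+q(y-\bar y)+c\,\chi(x,y)+o(1). \tag{11}$$

Next let $z\in[0,4\beta]^N$ with $\|z\|_1\le1$, and put $t_0=1+\beta\chi(x,y)-4y$. Again there are two cases.

- If $z_e/\beta<t_0-\tau$, lower $z_e$ to zero and then move straight to the origin. Both $\alpha_{e,0}$ and $\alpha_{e,1}$ stay above $\tau$.
- If $z_e/\beta>t_0+\psi(x_e)$, raise $z_e$ to $4\beta$ and then move straight to $(0,1,0)$. Both stay negative, because $4y+z_e/\beta\ge4$ and $\chi\le2$ on the last segment.

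Near these segments $\partial_{z_e}^2\omega=\tau$. Hence $\beta(\partial_{z_e}f-\partial_{z_e}f(0,0,0))$, which is nondecreasing in $z_e$, equals $o(1)$ in the first case and $\mu_e+o(1)$ in the second. Comparison with $\omega$ gives $\mu_e\le2+o(1)$.

For $|S|\le1/(4\beta)$, raise the coordinates $z_e$, $e\in S$, from $0$ to $4\beta$ one at a time. We obtain

$$f(x,y,4\beta\mathbf 1_S)=f(x,y,0)+\kappa_S+\big(4y-\beta\chi(x,y)\big)\sum_{e\in S}\mu_e-r+o(1), \tag{12}$$

where $\kappa_S$ does not depend on $(x,y)$ and $0\le r\le\sum_{e\in S}\mu_e\psi(x_e)$.

To prove (10), set $x=0$ in (11) and (12). Up to an affine function of $y$ and an error $o(1)$, the convex function $f(0,y,4\beta\mathbf 1_S)$ equals

$$\Big(c-\beta\sum_{e\in S}\mu_e\Big)\chi(0,y).$$

At $y=0,\bar y/2,\bar y$, the values of $\chi(0,y)$ are $1+o(1),0,0$. Midpoint convexity gives (10).

To prove (9), note that $W$ is constant on the segment $\{(t\mathbf 1_e,\bar y,4\beta\mathbf 1_e):0\le t\le1\}$. Since $0\le B_f\le B_\omega$, the function $f$ is affine there up to $o(1)$. Use (12) with $S=\{e\}$ and $y=\bar y$, and then (11) with $y=0$. This gives

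$$f(t\mathbf 1_e,0,0)=\ell(t)+c\,\psi(t)+r(t)+o(1),\qquad0\le r(t)\le\mu_e\psi(t),$$

with $\ell$ affine. Comparison with (7) at $t=0,\beta,1$ yields (9).

**Step 3: proof of (a).** Query $(0,0,0)$, $(0,\bar y,0)$ and $(0,1,0)$ to obtain all $p_e$, $c$ and $\mu_e$. With a fourth query, probe a set $S$ of $1/(4\beta)$ edges with the largest $\mu_e$. By (9) and (10),

$$c-o(1)\le a_e\le5c+o(1)\qquad(e\notin S).$$

For $e\in S$, let $\tilde a_e$ be the positive part of the estimate of $a_e$. For an edge probed later, let $\tilde a_e$ be its estimate projected onto $[c,5c]$. For an edge that is never probed, let $\tilde a_e$ be the projection of $a_e$ onto that interval; this value is used only in the analysis. Let $\tilde f$ be the piecewise linear function in (7) with coefficients $\tilde a_e$. Then $\tilde f=f(\cdot,0,0)+o(1)$ on $\Delta$, however many probes are made.

Regard $g$ as a function of $x$, and let $E_1$ be the complement of $S$. For $j=1,2,\dots$, proceed as follows.

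1. Form $\hat f_j$ from $\tilde f$ by replacing $\tilde a_e$ with $5c$ for every $e\in E_j$. This function is known, and $\hat f_j\ge\tilde f$.
2. Compute a minimizer $x^j$ of $\hat f_j+g$.
3. Probe the edges $e\in E_j$ with $x^j_e\ge\beta$, of which there are at most $1/\beta$. Set $E_{j+1}=\{e\in E_j:x_e^j<\beta\}$.

The point $x^j$ is available after $j+3$ queries. Let $x^*$ minimize $\tilde f+g$, and put

$$\Phi_j=c\sum_{e\in E_j}(x_e^*-\beta)_+.$$

The hinge terms indexed by $E_{j+1}$ vanish near $x^j$. If we delete them from $\hat f_j+g$, then $x^j$ remains a local minimizer of a convex function, and hence a global one. Therefore

$$(\tilde f+g)(x^j)\le(\hat f_j+g)(x^*)-5\Phi_{j+1}\le(\tilde f+g)(x^*)+4\Phi_j-5\Phi_{j+1}.$$

Optimality of $x^*$ gives $\Phi_{j+1}\le\frac45\Phi_j$. Since $\Phi_1\le c$, the error of $x^j$ for $\tilde f+g$ is at most $4\Phi_j\le5c(4/5)^j$. Its error for $f+g$ is thus at most $125(4/5)^j+o(1)$, uniformly in $j$ and $g$. Choose $\tau$ small enough.

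**Step 4: proofs of (b) and (c).** Let $i(e)=0$ on the hidden path and $i(e)=1$ elsewhere. Let $J(s,v)$ consist of the $K$ pairs $(e,i(e))$ with $e=(s,v,w)$, $w\in[K]$.

For (b), take the linear objectives $\pm2Td_{s,v}-I/2$. In addition, for every $\nu\in[K]^T$, take the objective

$$\hat H_{J(1,\nu_1)\cup\dots\cup J(T,\nu_T)}-I/2.$$

It belongs to $\mathcal F(\omega)$ because $TK\le1/\beta$. The functions $h_{e,0}$ and $h_{e,1}$ have the same value and gradient wherever $x_e\le\beta$. By Lemmas 2.2 and 3.1, it suffices to show that no point of $C$ with $x_{e_T}\le\beta$ is an $\eta$-solution for $\eta=1/(40T)$.

By (8), after dropping a constant, the objective indexed by $\nu$ equals

$$\frac{\Psi(x)}{128T}+\sum_{s,w}i(s,\nu_s,w)\,\psi(x_{s,\nu_s,w})-\frac12I(x)$$

on $C$. For $\nu=(v_0,\dots,v_{T-1})$, the middle term is $P(x)$. Any such $\eta$-solution would therefore satisfy the hypotheses of Lemma 3.2, and all its objective values would be at least $-7\eta-1/(4T)$. At $\bar x$, the middle term vanishes for every $\nu$. Thus

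$$u_0(x)\ge\frac1{4T}-7\eta-\frac1{128T}>\eta, \tag{13}$$

which is a contradiction.

For (c), take the $O(TK)$ objectives

$$\hat H_{J(s,v)}-\frac I{2T},\qquad\quad\pm2d_{s,v}-\frac I{2T}.$$

Lemmas 2.2 and 3.1 apply again. Suppose that a point with $x_{e_T}\le\beta$ is an $(\eta/T)$-solution. Sum the comparisons with $x^0$ over the $T$ objectives indexed by $(s,v_{s-1})$, and multiply those for the linear objectives by $T$. This gives the hypotheses of Lemma 3.2. After multiplication by $T$, the coefficient of $\Psi$ in each nonlinear objective is again $1/(128T)$. So (13) holds with $Tu_0(x)$ on the left, which is a contradiction. □

## 5 Conclusion

The $O(1/k)$ guarantee of the Bregman proximal gradient method holds for any number of convex objectives, but faster single-objective guarantees do not transfer in general. For suitable smooth strongly convex reference functions, the number of queries grows from logarithmic in $1/\varepsilon$ for one composite objective to the order of $1/\varepsilon$ for many. At that accuracy, the method of [1] is optimal up to a constant. With bounded queries, the loss of acceleration already occurs for the Huber reference function.

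We have not determined how few objectives suffice. In particular, we do not know whether Theorem 4.3(b) holds with polynomially many. It also remains to characterize the reference functions for which the single-objective and multi-objective complexities agree.
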